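# Douglas–Rachford and ADMM are dynamically universal on nonconvex basis pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calcan, Collard, De Marchi and Lindstrom found a 6-cycle of the Douglas–Rachford method (DR) on basis pursuit with the minimax concave penalty (MCP), and conjectured that a neighbouring instance is chaotic. We prove this conjecture and then show that much more is true. Fix the MCP or SCAD regularizer and any ADMM penalty parameter exceeding twice its weak convexity modulus, however large. Then every injective continuous piecewise affine map on a compact polyhedron is reproduced exactly, on a locally attracting affine subspace, by an iterate of the DR operator of some basis pursuit instance. The size of the instance is bounded independently of the penalty parameter. Consequently, at every such parameter, ADMM has chaotic attractors for an open set of problem data, both for basis pursuit and for regularized least absolute deviations. It also simulates a universal Turing machine on a single instance.

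**Keywords** Douglas–Rachford, ADMM, Nonconvex optimization, Chaos, Universality.

## 1 Introduction

We study the long-run behaviour of the alternating direction method of multipliers (ADMM), or equivalently of DR, on the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \mathcal R(x)\quad\text{subject to}\quad Ux=w. \tag{BP}
$$
Here $U$ has full row rank, and $\mathcal R$ is the MCP [23] or the smoothly clipped absolute deviation (SCAD) [8]. Both regularizers are weakly convex. For a large penalty parameter, every ADMM subproblem is therefore strongly convex and is solved in closed form.

The standard nonconvex theory [13, 20, 21] supplies a Lyapunov function when one term has a Lipschitz gradient and the penalty parameter is large. Neither term of (BP) is smooth. Results for such problems modify the method [24] or impose further hypotheses [22, 25]. Typical proven failures are cycles and rotations [3, 21]. Chaotic behaviour has been reported for nonconvex feasibility problems [5, 7], where the projections are discontinuous.

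Calcan, Collard, De Marchi and Lindstrom [6] extended Gabay's duality [9] between DR and ADMM to nonmonotone operators and used it to examine (BP) in the plane. They exhibited a 6-cycle and an orbit that they conjectured to be chaotic. They also singled out the parameter range in which both dual resolvents are nonexpansive. This raises two questions. Is the chaos real? And how much does a large penalty parameter restrict what ADMM can do?

**Contributions.** Theorem 1 proves the conjecture of [6] for the instance displayed there. Our main result, Theorem 7, shows that throughout the interior of the nonexpansive range, ADMM on (BP) realizes every injective piecewise affine dynamical system, up to a constant slowdown. The realization is exact and locally attracting. Corollary 8 deduces chaos that survives perturbation of both the data and the starting point, in a dimension bounded independently of the penalty parameter. Corollary 9 deduces Turing completeness.

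We know of no earlier universality theorem for ADMM with a fixed regularizer. The closest analogue we know is the approximate universality of replicator dynamics in matrix games [1]. The difficulty here is that only the affine constraint can be designed, and it enters through an orthogonal projection, so every coupling between coordinates acts in both directions.

**Outline.** Section 2 fixes notation, and Section 3 treats the planar instance. Section 4 rewrites DR as a network of oscillators and builds a clock and switches inside it. Section 5 proves universality, and Section 6 gives the applications.

## 2 Background

Let $\Pi$ be the projection onto $\mathcal M=\{x:Ux=w\}$, and write $s_+=\max\{s,0\}$. ADMM with penalty parameter $\rho$ is
$$
x^{t+1}=\Pi(z^t-\nu^t/\rho),\qquad z^{t+1}=\operatorname{prox}_{\mathcal R/\rho}(x^{t+1}+\nu^t/\rho),\qquad \nu^{t+1}=\nu^t+\rho(x^{t+1}-z^{t+1}).
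$$
Put $J=I-\operatorname{prox}_{\mathcal R/\rho}$. Up to scaling, this is the dual resolvent given by the Moreau identity of [6]. For $t\ge1$, the variable $y^t=z^t+\nu^t/\rho$ satisfies $\nu^t/\rho=J(y^t)$. Hence $y^{t+1}=Ty^t$, where
$$
Ty=J(y)+\Pi\big(y-2J(y)\big) \tag{1}
$$
is the DR operator. Its residual is $y^{t+1}-y^t=x^{t+1}-z^t$.

The map $J$ acts coordinatewise. Once $\rho$ exceeds the weak convexity modulus, the formulas in [6, Appendix A] give
$$
J(y)=y\ \text{ near }0,\qquad J(y)=\kappa\,(b-y)_+\ \text{ on a neighbourhood of }[b,\infty). \tag{2}
$$
For the MCP with parameters $(\beta,\lambda)$, we have $b=\beta\lambda$ and $\kappa=1/(\beta\rho-1)$. For the SCAD with parameters $(a,\lambda)$, we have $b=a\lambda$ and $\kappa=1/((a-1)\rho-1)$.

From Section 4 onward we make the following assumption.

**Assumption 1.** $0<\kappa<1$. Equivalently, $\beta\rho>2$ for the MCP and $(a-1)\rho>2$ for the SCAD.

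Under this assumption $J$ is nonexpansive.

Piecewise affine maps are continuous and have finitely many pieces. A compact polyhedron is a finite union of polytopes. We write $\mathrm{Aff}^+$ for the group of orientation-preserving affine bijections.

**Definition 1 (Chaos).** A piecewise affine map $T$ is *chaotic* on a compact set $\mathcal K$ with nonempty interior if, for some $p\geq1$:

1. $T^p(\mathcal K)\subseteq\mathcal K$;
2. $T^p|_{\mathcal K}$ has positive topological entropy;
3. $\liminf_{j} j^{-1}\log\|DT^{jp}(y)\|>0$ for almost every $y\in\mathcal K$.

## 3 The conjectured chaos

The instance conjectured to be chaotic in [6, Section 4.1] has feasible line $x_2=1.14-0.951954\,x_1$. The text there gives $\beta=1$ and $\lambda=2$. However, the listed 6-cycle and the squares in the figure correspond to $\beta=2$, $\lambda=1$, $\rho=1$, with plotted variable $-y$. We use these values.

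The proof combines two classical devices: an invariant region bounded by images of the fold line [15], and a snap-back repeller [14].

**Theorem 1.** *Let $\mathcal R$ be the MCP with $\beta=2$ and $\lambda=1$. Let $\rho=1$, $U=[\,s\ \ 1\,]$, $s=0.951954$ and $w=1.14$. Then $T$ is chaotic on a hexagon $\mathcal K$ with $T(\mathcal K)\subseteq \mathcal K$. The hexagon contains exactly one fixed point, and no other orbit in it converges.*

*Proof.* All numbers below are rational and are displayed to three decimals. Every numerical inequality used has a margin larger than the rounding error.

The point $y^*=(1.599,0.421)$ is the fixed point corresponding to $x=(w/s,0)$. Write $y=y^*+(1-y_2^*)d$. On the rectangle $(1,2)\times(-1,2)$ we have $J(y)=(2-y_1,\min\{y_2,2-y_2\})$, and (1) becomes
$$
Td=B^{-1}\Big(d-(d_2-1)_+\,(s,\,2+s^2)\Big),\qquad B=\frac12\begin{bmatrix}1&-s\\3s&2-s^2\end{bmatrix}. \tag{3}
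$$

*Invariance.* Let $n_j$ be the second row of $B^j$, and let $\mathcal K=\{d:n_jd\le1,\ 1\le j\le6\}$. Its vertices are
$$
(0.681,0.049),\ (0.416,-0.995),\ (-0.259,-1.145),\ (-0.720,-0.213),\ (-0.520,0.967),\ (0.204,1.295).
$$
In the variable $y$ they lie in $[1.18,1.995]\times[-0.25,1.18]$, so (3) holds on $\mathcal K$.

If $d\in\mathcal K$ and $d_2\le1$, then $n_jTd=n_{j-1}d\le1$ for $1\le j\le 6$, so $Td\in\mathcal K$. The rest of $\mathcal K$ is a triangle on which $T$ is affine. Two of its vertices have $d_2=1$, and the third is mapped to $(0.175,0.344)\in\mathcal K$. Thus $T(\mathcal K)\subseteq\mathcal K$.

*Expansion.* The two pieces of (3) have determinants $2/(1+s^2)>1.04$ and $-2$. Hence $\|DT^t\|\ge1.04^{t/2}$ almost everywhere on $\mathcal K$.

*Nonconvergence.* The origin is a repelling focus. Its other preimage under (3) has $d_2=1.525$, and the other fixed point of (3) has $d_2=1.475$. Both lie outside $\mathcal K$. So only the constant orbit converges.

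*Entropy.* At every vertex of $\mathcal K$ we have $n_8d<1$, where $n_8=(1.405,-0.129)$. Therefore $B$ maps $\mathcal K'=\{d\in\mathcal K:n_7d\le1\}$ into $\mathcal K'\cap\{d_2\le1\}$. Here $n_7=(1.000,0.634)$. Let $\mathcal A=\mathcal K'\cap\{d_2>1\}$, and define the affine maps
$$
g_j(d)=\big((B^jd)_1+se,\ 1+e\big),\qquad e=\frac{1-(B^jd)_2}{1+s^2}.
$$
If $d$ and $g_j(d)$ lie in $\mathcal A$, then $Tg_j(d)=B^{j-1}d$, and so $T^jg_j(d)=d$. We compute
$$
g_{19}(d)=\begin{bmatrix}0.478&-0.398\\-0.139&-0.325\end{bmatrix}d+\begin{bmatrix}0.499\\1.525\end{bmatrix}.
$$
This is an injective contraction in the maximum norm, with fixed point $d^*=(0.087,1.142)$. The square $S=d^*+[-0.05,0.05]^2$ lies in $\mathcal A$. Moreover,
$$
g_{13}(d^*)=(-0.074,1.106),\qquad g_{19}g_{13}(d^*)=(0.024,1.176),\qquad g_{19}^2g_{13}(d^*)=(0.044,1.139).
$$
These three points are interior to $\mathcal A$, and the last is interior to $S$.

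Take a sufficiently small square $S_0$ centred at $d^*$. For large $l$, the map $G_2=g_{19}^lg_{13}$ sends $S_0$ into $S_0\setminus\{d^*\}$, with all intermediate points in $\mathcal A$. A high power $G_1$ of $g_{19}$ then sends $S_0$ into $S_0\setminus G_2(S_0)$. The sets $G_1G_2(S_0)$ and $G_2G_1(S_0)$ are disjoint compact subsets of $S_0$, and the same power of $T$ maps each of them onto $S_0$. That power has entropy at least $\log2$. ∎

This example has $\kappa=1$, on the boundary of the nonexpansive range. We now turn to arbitrarily small $\kappa$.

## 4 DR as a network of oscillators

**Definition 2 (Network).** A *network* of dimension $D$ with $N$ units consists of a positive diagonal matrix $\Lambda$, weights $\omega_i\in\mathbb R^D$ and offsets $c_i\in\mathbb R$. Its state $(\xi,u,q)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^N$ evolves by
$$
\begin{aligned}
\xi^{t+1}&=\xi^t-\Lambda u^t+\textstyle\sum_i\omega_iq_i^t, &\qquad \bar\xi^{t+1}&:=2\xi^{t+1}-\xi^t,\\
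u^{t+1}&=u^t+\Lambda\bar\xi^{t+1}, & q_i^{t+1}&=\kappa\big(\langle\omega_i,\bar\xi^{t+1}\rangle+c_i-q_i^t\big)_+ .
\end{aligned} \tag{4}
$$
The expression in the last bracket is the *argument* of unit $i$. The *load* is the matrix $\Lambda^2+\sum_i\omega_i\omega_i^\top$. A periodic orbit is *strict* if no argument vanishes along it. A strict orbit is *stable* if its linearized period map has spectral radius less than one.

The next lemma uses the padding by which O'Connor and Vandenberghe [18] identify the primal–dual hybrid gradient method with DR.

**Lemma 2.** *Let $F$ be the update map of a network with load $\prec I$, and let $\mathcal B$ be a bounded set of states. There are an instance of (BP) with $n=2D+N$ and an affine bijection $E$ such that $T\circ E=E\circ F$ on $\mathcal B$.*

*Proof.* Let $\Omega$ have rows $\omega_i^\top$, and let $P=(I-\Lambda^2-\Omega^\top\Omega)^{1/2}$. For $\varepsilon>0$ set
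$$
V=\begin{bmatrix}\Lambda\\-\Omega\\P\end{bmatrix},\qquad o=\begin{bmatrix}0\\b\mathbf 1-\varepsilon c\\2b\mathbf 1\end{bmatrix},\qquad\mathcal M=o+\operatorname{range}V.
$$
Then $V^\top V=I$ and $\Pi y=o+VV^\top(y-o)$. With $j=(u,q,0)$, define
$$
E(\xi,u,q)=o+\varepsilon\big(j+V(\xi-2V^\top j)\big).
$$
Mark updated quantities by a prime. Since $\xi'=\xi-V^\top j$, the three blocks of $y=E(\xi,u,q)$ are
$$
\varepsilon(u+\Lambda\bar\xi'),\qquad b\mathbf 1-\varepsilon(\Omega\bar\xi'+c-q),\qquad 2b\mathbf 1+\varepsilon P\bar\xi'.
$$
As $P$ is invertible, these blocks determine the state, so $E$ is bijective.

For small $\varepsilon$, (2) gives $J(y)=\varepsilon j'$ for all states in $\mathcal B$. Also $V^\top(y-o)=\varepsilon\xi'$. Substituting into (1) yields $Ty=E(\xi',u',q')$. ∎

### 4.1 A clock

**Lemma 3.** *For every sufficiently large odd $p$, there is a network of dimension one, with three units and load less than $1/2$, that has a strict stable $p$-periodic orbit. For fixed $p$, the sequence $\bar\xi^t$ along this orbit can be made arbitrarily close to a fixed nonzero sinusoid of frequency $\theta=2\pi/p$.*

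*Proof.* *Step 1: a linear oscillator.* Consider the forced system
$$
\xi^{t+1}=\xi^t-vu^t+Wr^t+f^t,\qquad u^{t+1}=u^t+v\bar\xi^{t+1},\qquad r^{t+1}=\kappa(\bar\xi^{t+1}-r^t). \tag{5}
$$
Its characteristic polynomial is $(z-1)(z+\kappa)\chi(z)$, where
$$
\chi(z)=z-1+(2z-1)\Big(\frac{v^2}{z-1}-\frac{\kappa W}{z+\kappa}\Big).
$$
The transfer function from $f$ to $r$ is $\kappa(2z-1)/((z+\kappa)\chi(z))$.

For small $\theta$ and $z$ near $e^{i\theta}$, the equation $\chi(z)=0$ is a nonsingular real linear system for $(v^2,W)$. Its solution depends smoothly on $z$. At $z=e^{i\theta}$ we have
$$
\frac{z-1}{2z-1}=i\theta+\tfrac32\theta^2+O(\theta^3),\qquad\frac1{z-1}=-\frac12-\frac i2\cot\frac\theta2 .
$$
Hence $v^2\sim\theta^2$ and $W\sim(1+\kappa)\theta^2/\kappa$ as $\theta\to0$, so both are positive and small. Also $\chi'(z)\to2$, and the third eigenvalue $z_3$ tends to $-\kappa$.

Unforced solutions have $r^t=\operatorname{Re}(\zeta z^t)+\zeta_3z_3^t$. Taking the residue of the transfer function, we see that a force $f^t$ at time $t$ changes $\zeta$ by $\gamma_0z^{-t}f^t$, where
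$$
\gamma_0=\frac{2\kappa(2z-1)}{z(z+\kappa)\chi'(z)}\longrightarrow\frac\kappa{1+\kappa}.
$$

*Step 2: two limiters.* Translating $u$ and the $q_i$ by constants leaves the equations for $\xi$ and $u$ in (4) unchanged, and turns the last equation into
$$
q_i^{t+1}=\max\Big\{\kappa(\omega_i\bar\xi^{t+1}-q_i^t),\ -\frac{\kappa c_i}{1+\kappa}\Big\}.
$$
Take $\Lambda=v$ and weights $\sqrt{W-2\eta^2}$, $\eta$, $-\eta$, with $\eta$ small. Denote the three ratios $q_i/\omega_i$ by $r$, $r+s_1$, $r+s_2$. Make the first offset so large that the first unit is never clipped.

Then (5) holds with $f=\eta^2(s_1+s_2)$. We have $s_i^{t+1}=-\kappa s_i^t$, except that $r+s_1$ is clipped from below and $r+s_2$ from above, at levels of our choice. We will arrange that they are clipped exactly at the times $t_1=(p-1)/2$ and $t_2=0$ modulo $p$, respectively.

*Step 3: stability of this pattern.* In the linearized system, clipping sets $s_i^{t_i}=-r^{t_i}$. For $\eta=0$, the period map has a semisimple double eigenvalue $1$, together with the eigenvalues $z_3^p,0,0$. On the eigenspace of $1$,
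$$
r^t=\operatorname{Re}(\zeta z^t),\qquad s_i^t=-(-\kappa)^{t-t_i}\operatorname{Re}(\zeta z^{t_i})\quad(t_i\le t<t_i+p).
$$
We sum the effects of the resulting forces over one period. First-order perturbation of a semisimple eigenvalue [11, Section II.2.3] shows that the two critical eigenvalues become $1+\eta^2\mu+o(\eta^2)$. Here $\mu$ ranges over the eigenvalues of the real-linear map
$$
\zeta\mapsto-\gamma\sum_{i=1}^2z^{-t_i}\operatorname{Re}(\zeta z^{t_i}),\qquad \gamma=\gamma_0\sum_{l=0}^{p-1}(-\kappa/z)^l\longrightarrow\frac{\kappa}{(1+\kappa)^2}.
$$
The sum over $i$ adds the orthogonal projections onto two distinct lines of $\mathbb C$, so it is positive definite. The displayed map therefore has positive determinant and trace $-2\operatorname{Re}\gamma<0$. Thus $\operatorname{Re}\mu<0$. Fix a small $\eta>0$ for which the linearized period map has spectral radius less than one.

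*Step 4: an orbit with this pattern.* Let $e>0$ be small. Let $s_1,s_2$ be the periodic sequences obeying $s_i^{t+1}=-\kappa s_i^t$, except for an added impulse $+e$ in $s_1$ at $t_1$ and $-e$ in $s_2$ at $t_2$.

Retune $(v,W)$ so that the eigenvalue $z$ moves to a nearby point $z'$. Then (5) has a periodic solution with initial modal coordinate $\zeta_0=e^{i\theta/4}$ precisely when an equation of the form
$$
(1-z'^p)\zeta_0=e\,h(z')
$$
holds, where $h$ is smooth. The implicit function theorem gives a solution $z'=z+O(e)$. The third modal coordinate is $O(e)$. Hence
$$
r^t+s_i^t=\cos(\theta t+\theta/4)+O(e).
$$
Over one period, this cosine attains its minimum only at $t_1$ and its maximum only at $t_2$. Choose the clipping levels to be $r^{t_i}+s_i^{t_i}$. The unclipped values overshoot these levels by $e$ at the times $t_i$ and stay strictly inside them at all other times.

We have obtained a strict periodic orbit. For small $e$ it is stable by Step 3, and it tends to a sinusoid as $e\to0$. ∎

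### 4.2 Switches without feedback

We now let the clock turn units on and off. A single gated unit would act back on the clock. A pair of units with opposite signs cancels this feedback exactly, as in a balanced modulator.

**Definition 3 (Switched unit).** A *switched unit* with active set $I'\subset\mathbb Z/p\mathbb Z$ obeys
$$
q^t=\begin{cases}\kappa\big(\langle\omega,\bar\xi^t\rangle+c-q^{t-1}\big)&\text{if }t\in I',\\0&\text{otherwise.}\end{cases}
$$
No positive part is taken. A *trimming* of an integer interval $I$ is a subset that contains the first element of $I$ and omits only elements among the last $\lceil\kappa/(1-\kappa)\rceil$.

**Lemma 4.** *Let $p$ be as in Lemma 3, and let $I_1,\dots,I_l$ be intervals of at most $p/3$ integers. There are trimmings $I_1',\dots,I_l'$ with the following property.*

*Take any network with load $\prec I$ in which $l$ of the units are switched, with these active sets, and any bounded set $\mathcal B$ of its states. Then there is an ordinary network with load $\prec I$, two more dimensions and $l+6$ more units, whose state has affine coordinates $(\sigma,Y)$ such that, whenever $\sigma^0\in\mathcal B$ and $Y^0$ is small:*

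1. *$\sigma^t$ follows the switched network for $0\le t\le p$;*
2. *$Y^p=M_0Y^0$, where $M_0$ is a fixed matrix of spectral radius less than one;*
3. *the arguments of all new units, and the length of each step, are bounded away from zero.*

*Proof.* Run two copies of the clock, one step apart. Their joint output $\bar\xi_C^t\in\mathbb R^2$ is arbitrarily close to a pair of linearly independent sinusoids.

Let $I$ be one of the intervals, with midpoint $\bar t$ and last element $t'$. We can choose $g$ and $c_0$ so that
$$
s^t=\langle g,\bar\xi_C^t\rangle+c_0
$$
is arbitrarily close to $\cos(\theta(t-\bar t))-\cos(\theta|I|/2)$. Then $s^t$ is positive and concave on $I$, and negative elsewhere.

Consider the periodic solution of $r^t=\kappa(s^t-r^{t-1})_+$. Its argument is negative off $I$ and positive at the first element of $I$. For later $t\in I$, concavity gives
$$
s^t>\frac{t'-t}{t'-t+1}\,s^{t-1}.
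$$
Since $r^{t-1}\le\kappa s^{t-1}$, the argument is positive whenever $t'-t\ge\kappa/(1-\kappa)$.

Each argument increases with $c_0$ at a rate in $[1-\kappa,1]$. After a small change of $c_0$, none of them vanishes. The times with positive argument then form a trimming $I'$.

Now replace the switched unit $(\omega,c)$ by two ordinary units, acting on the clock coordinates and the original coordinates together, with
$$
\text{weights }\ \frac{(\mu g,\ \pm\omega)}{\sqrt2}\qquad\text{and offsets }\ \frac{\mu c_0\pm\varepsilon c}{\sqrt2}.
$$
Scale the original variables and the offsets of the original ordinary units by $\varepsilon$. This preserves their equations, by positive homogeneity. Write the states of the pair as $(\mu r\pm\varepsilon q)/\sqrt2$. Their arguments are
$$
\frac{1}{\sqrt2}\Big[\mu\,(s^t-r^{t-1})\ \pm\ \varepsilon\big(\langle\omega,\bar\xi^t\rangle+c-q^{t-1}\big)\Big]. \tag{6}
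$$
Suppose the first term dominates the second. Then both arguments have its sign, and the equations separate. The variable $r$ obeys the recursion above and exerts the force $\mu^2gr$ on the clocks. The variable $q$ obeys the switched equation and exerts the force $\omega q$ on the original coordinates. The pair contributes $\operatorname{diag}(\mu^2gg^\top,\omega\omega^\top)$ to the load.

Do this for every switched unit. The clocks and the variables $r$ form an autonomous system. At $\mu=0$ it has a strict periodic orbit, which is stable because each $r$ is reset in every period. This orbit persists for small $\mu>0$, with the same signs, and the total load remains $\prec I$.

Let $Y$ be the deviation of this autonomous system from the initial point of its periodic orbit. Finally, choose $\varepsilon$ so small that the first term of (6) dominates throughout one period, for all $\sigma^0\in\mathcal B$ and all small $Y^0$. The steps are bounded below because the periodic orbit is not constant. ∎

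## 5 Universality

We work with switched networks of dimension $k$ and $\Lambda=vI$, where $v$ is small. Write $X=(\xi,u)\in\mathbb R^{2k}$.

### 5.1 Affine maps

A *schedule* is a duration $\tau$ together with finitely many intervals in $\{1,\dots,\tau-1\}$, each of length at most $v^{-1/2}$. A *program* assigns to each interval a switched unit that is active on a trimming of it. Starting from $q^0=0$, a program ends with $q^\tau=0$ and induces an affine map $X^0\mapsto X^\tau$.

**Lemma 5.** *Every $L_0\in\mathrm{Aff}^+(\mathbb R^{2k})$ has a neighbourhood $\mathcal N$ with the following property. For every small $v$ there is a schedule such that, for any trimmings, every $L\in\mathcal N$ is induced exactly by a program. The weights tend to zero uniformly as $v\to0$, and the number of intervals is bounded in terms of $k$ alone.*

*Proof.* Call a continuous family $(L_s)$ of affine maps, with $s$ in a compact set, *approximable* if the following holds. For each small $v$ there are a schedule independent of $s$, and weights and offsets continuous in $s$, such that the weights tend to zero and the induced maps tend to $L_s$ as $v\to0$, uniformly in $s$ and in the trimmings. Products of approximable families are approximable.

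*Idle steps.* With no unit active, one step is
$$
A_v=\begin{bmatrix}I&-vI\\vI&(1-2v^2)I\end{bmatrix}=\sqrt{1-v^2}\;e^{\arcsin(v)\,\Theta_v},\qquad\Theta_v=\frac1{\sqrt{1-v^2}}\begin{bmatrix}vI&-I\\I&-vI\end{bmatrix}.
$$
Here $\Theta_v^2=-I$. Given $S\ge0$ and $\psi$, choose the number $j$ of steps so that $jv^2\to2S$ and $j\arcsin v\to\psi$ modulo $2\pi$. This shows that the constant family $e^{-S}e^{\psi\Theta_0}$ is approximable.

*Pulses.* Take one interval of length $\ell=\lfloor v^{-1/2}\rfloor$, a unit vector $e\in\mathbb R^k$, weight $\sqrt h\,e$ and offset $\sqrt h\,c$. Assume $h(1+|c|)=O(1/\ell)$. With $q=\sqrt h\,r$, the equations at active times are
$$
\xi^{t+1}=\xi^t-vu^t+hr^te,\qquad r^t=\kappa\big(\langle e,\bar\xi^t\rangle+c-r^{t-1}\big).
$$
Since $\kappa<1$, Grönwall's inequality keeps $X^t$ bounded for bounded $X^0$. The increments of $\xi$ are then $O(1/\ell)$, the total change of $u$ is $O(v\ell)\to0$, and
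$$
r^t=\frac{\kappa}{1+\kappa}\big(\langle e,\xi^t\rangle+c\big)+O\big((1+|c|)\kappa^t+1/\ell\big).
$$
Trimming changes the outcome by $O(1/\ell)$.

Put $a=(e,0)$. Taking $c=0$ and $h=s(1+\kappa)/(\kappa\ell)$ gives, in the limit, the dilation $\exp(s\,aa^\top)$ for $s\in[0,S]$. Taking $h=\ell^{-2}$ and $c=\ell s(1+\kappa)/\kappa$ gives the translation by $sa$ for $|s|\le S$. Conjugating by rotations gives the same families for every $a$ in
$$
\mathcal D=\{(\cos\psi\,e,\ \sin\psi\,e):\|e\|=1,\ \psi\in\mathbb R\}.
$$
Dilations with $s\in[-S,S]$ are approximable too. Complete $a$ to an orthonormal basis contained in $\mathcal D$. Dilate along $a$ by $e^{S+s}$ and along the other basis vectors by $e^S$, and then contract by $e^{-S}$.

*Generation.* If $a,a'$ are neither parallel nor orthogonal, then $aa^\top$ and $a'a'^\top$ generate the Lie algebra of all linear maps of their common plane. This applies to the coordinate planes $(\xi_i,\xi_j)$ and $(\xi_i,u_i)$. Our dilations and translations therefore generate the Lie algebra of $\mathrm{Aff}^+$.

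It follows by a standard argument of geometric control (cf. [10]) that some finite product of these one-parameter groups is a submersion at some parameter value. Indeed, near a point where a product has the largest possible rank, its image is a submanifold. Every generator, viewed as a right-invariant vector field, is tangent to this submanifold, and hence so is every bracket.

Appending a fixed inverse product, we may assume that the value at this parameter is the identity. Products of bounded length thus cover a neighbourhood of the identity, and hence the compact connected group $SO(2k)$. By the singular value decomposition, every $L_0\in\mathrm{Aff}^+$ is a product of length bounded in terms of $k$.

*Exactness.* Compose this product for $L_0$ with a local section of the submersion. This shows that the family of all $L$ in a closed ball $\mathcal N'$ about $L_0$ is approximable. So, for any trimmings, the induced maps define a continuous function $\Psi_v$ on $\mathcal N'$ with
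$$
\sup_{L\in\mathcal N'}\|\Psi_v(L)-L\|\to0.
$$
Let $\mathcal N$ be the concentric ball of half the radius. For small $v$ and $L\in\mathcal N$, the map $L'\mapsto L+L'-\Psi_v(L')$ sends $\mathcal N'$ into itself. Brouwer's theorem gives $L'$ with $\Psi_v(L')=L$. ∎

### 5.2 Piecewise affine maps

Put $\alpha=\kappa/4$, and define the *kink*
$$
\Gamma(X)=X+\alpha\,(X_1)_+\,e_1 .
$$
A *word with $m$ kinks* is a map $\Phi=L_m\circ\Gamma\circ L_{m-1}\circ\dots\circ\Gamma\circ L_0$, with all $L_j\in\mathrm{Aff}^+(\mathbb R^{2k})$.

**Proposition 6.** *Let $\Phi$ be a word with $m$ kinks, and let $\mathcal B\subset\mathbb R^{2k}$ be bounded. There are an instance of (BP) with $n$ bounded in terms of $k$ and $m$, an integer $p$, and affine coordinates $y=(X,Y)$, such that*
$$
T^p(X,Y)=\big(\Phi(X),\,MY\big)\qquad\text{for all }X\in\mathcal B\text{ and all small }Y,
$$
*where $M$ has spectral radius less than one.*

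*During these $p$ steps the residual is bounded away from zero. All coordinates of the iterates stay away from the breakpoints of $J$, except for one coordinate at $m$ prescribed times.*

*Proof.* We first produce a kink in four steps. Take three switched units with weight $ve_1$, active at the single times $1$, $2$ and $3$. Their offsets allow us to prescribe the forces at these times. For any $H>0$, we can therefore choose the offsets so that the trajectory starting at $X^0=0$ has
$$
(\xi_1^t)_{t=0}^4=H(0,0,1,-1,0),\qquad (u_1^t)_{t=0}^4=Hv(0,0,2,-1,0).
$$
Call this trajectory the *carrier*. It returns to zero at time $4$, and it has $(\bar\xi_1^t)_{t=1}^4=H(0,2,-3,1)$.

Add one ordinary unit with weight $\omega_*e_1$ and offset $-2H\omega_*$, where $\omega_*>0$. Write a general trajectory as the carrier plus a remainder. If the remainder is small compared with $H$, the ordinary unit has a negative argument at all times except $t=2$. At that time, its argument is $\omega_*$ times the remainder in $\bar\xi_1^2$.

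The remainder consequently does not depend on $H$, and the four steps induce the map
$$
\Gamma_v(X)=G_v\big(X+\kappa\omega_*^2\,\langle a_v,X\rangle_+\,b_v\big).
$$
Here $G_v$ is linear, and $G_v,a_v,b_v$ do not depend on $\omega_*$. As $v\to0$, we have $G_v\to I$ and $a_v,b_v\to e_1$.

Choose $\omega_*$ so that $\kappa\omega_*^2\langle a_v,b_v\rangle=\alpha$. Then $\omega_*^2\to1/4$. Choose linear maps $S_v\to I$ whose first row is $a_v^\top$ and whose other rows are orthogonal to $b_v$. Then
$$
\Gamma_v=G_vS_v^{-1}\circ\Gamma\circ S_v .
$$

Now assemble one period. Begin with $\lfloor2\pi/v\rfloor$ idle steps, adding one more if needed to make the total duration $p$ odd. Continue with the schedules of Lemma 5 for $L_0,\dots,L_m$, separated by $m$ copies of the four-step block. All blocks share the same ordinary unit. For small $v$, Lemma 4 applies and fixes the trimmings.

The initial idle map, $G_v$ and $S_v$ all tend to the identity. We may therefore absorb them into the maps $L_j$ without leaving the neighbourhoods of Lemma 5. Choose the weights and offsets accordingly, so that the composition over one period is exactly $\Phi$.

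The remainders are bounded over the period, uniformly for $X^0\in\mathcal B$ and independently of $H$. For large $H$, the ordinary unit is thus silent except at its $m$ prescribed times. The load has norm $1/4+o(1)$. Lemmas 4 and 2 now convert the switched network into an instance of (BP), whose size is bounded in terms of $k$ and $m$.

It remains to allow small nonzero initial values $q^0$ in the switched network. These act only in the first step and are then reset to zero. Take $X=A_v^{-1}X^1$ as the first coordinate; it equals $X^0$ plus a linear function of $q^0$. Let $Y$ consist of $q^0$ and the coordinate $Y$ of Lemma 4. The claim follows with $M=0\oplus M_0$. ∎

**Theorem 7 (Universality).** *Fix the MCP or the SCAD and a penalty parameter satisfying Assumption 1. Let $Q\subset\mathbb R^d$ be a compact polyhedron, and let $f:Q\to\mathbb R^d$ be injective and piecewise affine.*

*Then there are an instance of (BP), an integer $p$, affine coordinates $(x,Z)\in\mathbb R^d\times\mathbb R^{n-d}$ for the DR variable, a norm on $\mathbb R^{n-d}$, and constants $C,r>0$ and $\vartheta<1$ with the following property. If $x\in Q$ and $\|Z\|\le r$, then $(x',Z')=T^p(x,Z)$ satisfies*
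$$
\|x'-f(x)\|\le C\|Z\|,\qquad\|Z'\|\le\vartheta\|Z\|.
$$
*In particular, $T^p(x,0)=(f(x),0)$ for all $x\in Q$. The dimension $n$ is bounded in terms of $f$ alone.*

*Proof.* We construct a suitable word, in an even dimension that is at least four.

*Shears.* The composition of $\Gamma$ with $X\mapsto-\Gamma(-X)$ multiplies $X_1$ by $1+\alpha$. Hence $\Gamma^{-1}$ is a word with one kink. Let $\Sigma$ add $X_1/\alpha$ to $X_2$. Then $\Sigma^{-1}\Gamma^{-1}\Sigma\Gamma$ adds $(X_1)_+$ to $X_2$ and changes nothing else. By affine conjugation, every update
$$
X_j\leftarrow X_j\pm\big(l(X)\big)_+,\qquad l\text{ affine and independent of }X_j, \tag{7}
$$
is a word with at most two kinks. A third coordinate can be used to correct the orientation of the conjugating map.

*Evaluating functions.* Each component of a piecewise affine map $\varphi:\mathbb R^d\to\mathbb R^d$ is a maximum of minima of affine functions [19]. So $\varphi$ can be evaluated by finitely many affine operations and positive parts.

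Give each positive part its own auxiliary coordinate, and collect these coordinates in a vector $A$. Perform the corresponding updates (7) in order, add the output to a separate register, and undo the updates in reverse order. This is Bennett's device from reversible computation [4]. The resulting word leaves its input $x$ and the vector $A$ unchanged. It adds $\varphi(x)+O(\|A\|)$ to the register, because all its operations are Lipschitz.

*The word for $f$.* Extend $f$ and $f^{-1}:f(Q)\to Q$ to piecewise affine maps $f$ and $g$ on $\mathbb R^d$. Use registers $(x,\hat x,A)$, padding $A$ if necessary, and put $Z_1=(\hat x,A)$. Let $\Phi$ perform three operations:

1. add $f(x)$ to $\hat x$, by the procedure above;
2. subtract $g(\hat x)$ from $x$, by the same procedure;
3. apply $(x,\hat x,A)\mapsto(\hat x,-\delta x,\delta A)$, where $\delta>0$.

The last map preserves orientation, so $\Phi$ is a word. Let $x\in Q$. After the first operation, the second register holds $f(x)+O(\|Z_1\|)$. Since $g(f(x))=x$, after the second operation the first register holds $O(\|Z_1\|)$. For small $\delta$ we obtain
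$$
\Phi(x,Z_1)=\big(f(x)+O(\|Z_1\|),\,Z_1'\big),\qquad\|Z_1'\|\le\tfrac12\|Z_1\|.
$$
The dimension and the number of kinks depend only on $f$. Apply Proposition 6, choose a norm in which $\|M\|<1$, and put $Z=(Z_1,Y)$ with the maximum of the two norms. ∎

**Remark 1.** Suppose $f(Q)\subset\operatorname{int}Q$. For small $r$, the map $T^p$ sends $Q\times\{\|Z\|\le r\}$ into its interior, and its maximal invariant subset is $\bigcap_jf^j(Q)\times\{0\}$. Thus the attractor of $f$ is an attractor of ADMM, observed every $p$ steps, with an open basin and the same dynamics.

**Remark 2.** The slowdown $p$ cannot be avoided. The operator $T$ is $(1+\kappa)$-Lipschitz, so reproducing a Lyapunov exponent $\chi>0$ requires $p\ge\chi/\log(1+\kappa)$.

## 6 Applications to nonconvex optimization

### 6.1 Robust chaos for basis pursuit and regularized LAD

The motivating problem of [6] is regularized least absolute deviations,
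$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad\|Ux-w\|_1+\mathcal R(x). \tag{$\mathcal R$LAD}
$$
With the block splitting used there, its DR operator again has the form (1). The affine set is $\{(Ux-w,x):x\in\mathbb R^n\}$, and on the first block $J$ is the projection onto $[-1/\rho,1/\rho]$ in each coordinate.

**Corollary 8.** *Under Assumption 1, there is a nonempty open set of data $(U,w)$ for which the DR operator of (BP) is chaotic on a compact set $\mathcal K$. Along every orbit starting in $\mathcal K$, the residual $\|x^{t+1}-z^t\|$ is bounded away from zero. The dimensions of $U$ are bounded by an absolute constant. The same statements hold for ($\mathcal R$LAD).*

*Proof.* We use a map of Lozi type [2, 16]:
$$
f(X)=\big(1-1.8|X_1|+0.01X_2,\ -X_1-\alpha(X_1)_+\big).
$$
Since $\alpha<1/4$, it maps $Q=[-0.9,1.02]\times[-1.3,1.3]$ into its interior. Its affine piece $L$ on $\{X_1\le0\}$ has positive determinant, and $f(X)=L(X+(X_1)_+h)$ for a vector $h$ with $h_1=\alpha$. After a linear shear, $X\mapsto X+(X_1)_+h$ becomes $\Gamma$. So $f$ is a word with one kink.

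Apply Proposition 6 with $k=m=1$. Put $\mathcal K=Q\times\{\|Y\|\le r\}$, in a norm for which $\|M\|<1$. For all nearby data, $T^p$ still maps $\mathcal K$ into its interior, and the residuals stay bounded below.

*Expansion.* Only one coordinate, at one time, comes near a breakpoint. Hence the perturbed $T^p$ has two affine pieces on $\mathcal K$, close to those of $f\times M$. The unperturbed linear parts map the cone
$$
\max\{|\dot X_2|,\|\dot Y\|\}\le|\dot X_1|
$$
strictly into itself, and multiply $|\dot X_1|$ by at least $1.79$. For nearby data this persists with factor $1.7$. This proves condition 3 of Definition 1.

*Entropy.* For nearby data, the first component of $T^p$ is within $0.02$ of $\tau(X_1)=1-1.8|X_1|$. So the first component of $T^{2p}$ is within $0.056$ of $\tau(\tau(X_1))$. We have
$$
\tau(\tau(\pm0.05))=-0.638,\qquad\tau(\tau(\pm0.5))=0.82.
$$
Thus $T^{2p}$ maps every path in $\mathcal K$ crossing one of the two slabs $0.05\le\pm X_1\le0.5$ to a path crossing both. By passing to nested subpaths, we realize every sequence of slabs. Hence $T^{2p}$ has entropy at least $\log2$.

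*Regularized LAD.* Use the data $(cU,cw)$. The affine set is then $\{(e,x):Ux-e/c=w\}$. As $c\to\infty$, its projection converges to the projection onto $\{(e,x):x\in\mathcal M\}$. For small $\hat y$, the limiting DR operator is $(\hat y,y)\mapsto(0,Ty)$, and the new coordinates are away from breakpoints. Include $\hat y$ in $Y$. The perturbation argument above then applies for large $c$ and all nearby data. ∎

In particular, no lower bound on $\rho$ that depends only on the regularizer and the dimensions can guarantee convergence, even for generic data and generic starting points.

### 6.2 Turing completeness

**Corollary 9.** *Suppose Assumption 1 holds, and that $\rho$ and the parameters of $\mathcal R$ are rational. There are a single instance of (BP) with real algebraic data, an integer $p$, and an open half-space $\mathcal H$ for which the following problem is undecidable: given an algebraic starting point $y^0$, is $T^{jp}y^0\in\mathcal H$ for some $j\ge0$?*

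*Proof.* We use the standard encoding of [12, 17]. Fix a universal Turing machine with a binary tape. Encode its two half-tapes as points of the middle-thirds Cantor set. Encode its state as a nonnegative integer, with $0$ the halting state.

The non-halting state and the two leading digits determine one of finitely many pairwise disjoint closed boxes, numbered $0,\dots,N-1$. On each box, one step of the machine is an injective rational affine map. Add a coordinate $h\in[0,1]$, which on box $i$ is sent to $(h+2i)/(2N)$. The resulting map $f$ is injective on the compact polyhedron $Q$ formed by the enlarged boxes.

Theorem 7 gives an instance and an injective affine map $\iota$ with $T^p\circ\iota=\iota\circ f$ on $Q$. For fixed dimensions and fixed $p$, this is a first-order condition over $\mathbb Q$ on $(U,w,\iota)$. By Tarski's transfer principle, it has a real algebraic solution.

Choose $\mathcal H$ so that its preimage under $\iota$ is the set where the state coordinate is less than $1/2$. The orbit of an encoded input visits $\mathcal H$ at a multiple of $p$ exactly when the machine halts. ∎

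## 7 Conclusion

The chaos conjectured in [6] is real, and it is not caused by a borderline penalty parameter. At any fixed larger parameter, ADMM on MCP or SCAD basis pursuit reproduces every injective piecewise affine system on a locally attracting subspace. Increasing the parameter slows this simulation without changing which systems can be simulated.

Our instances depend on the penalty parameter, and their basins of attraction may be small. The results therefore leave room for convergence guarantees whose threshold depends on the data, and for guarantees under random designs or special initializations. They show that a guarantee for unmodified ADMM must use some such information beyond the regularizer and the dimensions.
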